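# A Short Proof of the Convergence Rate of Coverage Adjusted Entropy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropy must often be estimated from a sample that misses many of the possible outcomes. The coverage adjusted estimator of Chao and Shen was designed for this situation, and Vu, Yu and Kass proved that its error is $O_P(1/\log n)$ for every distribution with finite entropy variance on a countable set. We give a short, self-contained proof of their theorem. The main step is a deterministic inequality: the estimator's two adjustments together move the empirical plug-in estimate by at most $4(\log n)/n$ times the number of distinct observed words. The proof needs no exponential concentration inequality, no convergence theorem for the Good-Turing estimate, and no previously known rate for the plug-in estimate. It also bounds the mean absolute error explicitly for every $n\ge3$, and gives $o_P(1/\log n)$ for each fixed distribution.

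## 1 Introduction

The variability of a neuron's spike patterns and the diversity of an ecological community are both commonly measured by the entropy

$$H:=-\sum_{k\in\mathcal X}p_k\log p_k$$

of a distribution $P$, with $p_k=P(k)$, on a finite or countably infinite set $\mathcal X$ of "words." (Logarithms are natural. Changing the base rescales $H$ and its estimates by the same constant.) In both applications, many words never appear in the data. Chao and Shen [3] addressed this by combining the coverage estimate of Good and Turing [6] with the weighting of Horvitz and Thompson [7]. The main theorem of Vu, Yu and Kass [9, Theorem 1] says that the resulting estimator has error $O_P(1/\log n)$ on $n$ independent observations whenever

$$V:=\sum_k p_k(\log p_k)^2<\infty. \tag{1}$$

This paper derives that theorem, under the same hypothesis, from elementary inequalities and the mean and variance of a binomial count. Section 2 reviews earlier work. Section 3 defines the estimator, explains the idea and states the result. The complete proof is in Appendix A.

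## 2 Background

The baseline estimator is the entropy of the empirical distribution, called the plug-in estimate or MLE. Antos and Kontoyiannis [1] showed that it is consistent whenever $H<\infty$, and that this condition alone guarantees no rate for any estimator. Under (1), Wyner and Foster [10] obtained the rate $1/\log n$ for the MLE and proved it optimal to first order; see the accounts in [4, 9]. Cohen, Kontorovich, Koolyk and Wolfer [4, Theorem 5] later bounded the mean absolute error of the MLE by $2V/\log n+(1+\log n)/\sqrt n$.

For the coverage adjusted estimator, the only earlier proof of the rate that we know is the one in [9]. It takes the Wyner-Foster theorem as given and studies the difference between the two estimators. McDiarmid's inequality and the Borel-Cantelli lemma show that the estimated coverage tends to 1, and a separate theorem supplies the rate of that convergence. The difference is then broken into several sums. The hardest of these is split according to the empirical probabilities, and then again according to the true ones.

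We retain from [9] the plan of comparing with the MLE, and replace the whole comparison by one inequality valid for every sample (Lemma 1). That inequality involves the number of distinct observed words. Archer, Park and Pillow [2] used the same statistic to compare a Bayesian entropy estimator with the MLE, and our bound on its mean is standard in occupancy theory [5].

Our treatment of the MLE itself (Lemma 2) rests on known ideas. Paninski [8, Proposition 1] controlled its bias by bounding a relative entropy with a chi-square distance, and Cohen *et al.* [4, Lemma 5] extended this to countable sets by merging the rare words. We apply the chi-square bound one word at a time, which makes merging unnecessary. None of the results cited in this section is assumed below.

## 3 Theory

Let $X_1,\dots,X_n$ be i.i.d. from $P$, with $n\ge3$, and discard any words of probability zero. Write $n_k$ for the number of occurrences of word $k$, and set

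$$\hat p_k:=n_k/n,\qquad S:=\{k:n_k>0\},\qquad \hat m:=|S|,\qquad f_1:=|\{k:n_k=1\}|.$$

Let $h(x):=x\log(1/x)$, with $h(0)=0$.

### 3.1 Coverage Adjusted Entropy Estimator

The Good-Turing coverage estimate is $\hat C:=1-f_1/n$, and the adjusted probabilities are $\tilde p_k:=\hat C\hat p_k$. The MLE and the coverage adjusted estimator are

$$\hat H:=\sum_{k\in S}h(\hat p_k),\qquad \tilde H:=\sum_{k\in S}\frac{h(\tilde p_k)}{1-(1-\tilde p_k)^n}.$$

The formula for $\tilde H$ is undefined when $f_1=n$, and in that case alone we set $\hat C:=1/n$. This convention has no bearing on rates in probability, because $\mathbb P(f_1=n)\le\mathbb P(k\notin S)+\mathbb P(n_k=1)\to0$ for any fixed word $k$. Every sample now satisfies

$$1/n\le\hat C\le1\qquad\text{and}\qquad 1-\hat C\le\hat m/n. \tag{2}$$

These are the only properties of $\hat C$ that we use.

### 3.2 The Cost of an Observed Word

For a word seen once, the Horvitz-Thompson factor $1/[1-(1-\tilde p_k)^n]$ does not tend to 1, so it is awkward to treat as a multiplicative error. Its additive effect, however, is uniformly small: it raises the weight $\tilde p_k$ by at most $1/n$, whatever the size of $\tilde p_k$. It therefore adds total weight at most $\hat m/n$. By (2), the coverage adjustment removes total weight at most $\hat m/n$. Each unit of weight added or removed changes the estimate by at most $2\log n$. This is the content of Lemma 1.

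The MLE is in turn compared with

$$\bar H:=\frac1n\sum_{i=1}^n\log\frac1{P(X_i)}=\sum_k\hat p_k\log\frac1{p_k},$$

an average of i.i.d. variables with mean $H$ and second moment $V$.

### 3.3 Convergence Rates

**Theorem 1.** *If $V<\infty$, then for every $n\ge3$,*

$$\mathbb E|\tilde H-H|\le\frac{5(1+V)}{\log n}+\sqrt{\frac Vn}. \tag{3}$$

*In particular, $\tilde H=H+O_P(1/\log n)$.*

The last assertion is Theorem 1 of [9]. The bound (3) shows in addition that the rate holds in mean, uniformly over any class on which $V$ is bounded. For a single distribution, the same proof gives slightly more.

**Corollary.** *For each fixed $P$ with $V<\infty$, we have $\mathbb E|\tilde H-H|=o(1/\log n)$, and hence $\tilde H=H+o_P(1/\log n)$.*

The corollary is compatible with minimax lower bounds of order $1/\log n$, in which the worst distribution may change with $n$.

## 4 Conclusions

The rate of the coverage adjusted estimator does not depend on how accurately $\hat C$ estimates the coverage. Any shrinkage factor satisfying (2) gives (3). The variant $\hat C=1-f_1/(n+1)$ used in the simulations of [9] is covered too: replace the interval $[n^{-2},1]$ by $[n^{-3},1]$ in Lemma 1, and the constants 4 and 5 become 6 and 7.

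Like the original argument, ours shows that the adjustments preserve the rate of the MLE. It does not explain the advantage over the MLE observed in the simulations of [3, 9].

## A Proofs

**Lemma 1.** *For every sample, $|\tilde H-\hat H|\le4\hat m(\log n)/n$.*

*Proof.* For $0<x\le1$, Bernoulli's inequality gives $(1-x)^n(1+nx)\le(1-x^2)^n\le1$. Thus $1-(1-x)^n\ge nx/(1+nx)$, and

$$0\le\frac{x}{1-(1-x)^n}-x\le\frac1n. \tag{4}$$

For $k\in S$, (2) gives $n^{-2}\le\tilde p_k\le\hat p_k\le1$. On $[n^{-2},1]$, both $\log(1/x)$ and $|h'(x)|=|\log(1/x)-1|$ are at most $2\log n$. By (4) and the mean value theorem, respectively,

$$\left|\frac{h(\tilde p_k)}{1-(1-\tilde p_k)^n}-h(\tilde p_k)\right|\le\frac{2\log n}{n},\qquad |h(\tilde p_k)-h(\hat p_k)|\le2(\hat p_k-\tilde p_k)\log n.$$

Sum both bounds over $k\in S$, using $\sum_{k\in S}(\hat p_k-\tilde p_k)=1-\hat C\le\hat m/n$. ∎

**Lemma 2.** $\mathbb E|\hat H-\bar H|\le\sum_k\min\{h(p_k),1/n\}$.

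*Proof.* We have $\bar H-\hat H=\sum_kd_k$, where $d_k:=\hat p_k\log(\hat p_k/p_k)$ and $0\log0=0$. The inequalities $1-1/t\le\log t\le t-1$ give

$$\hat p_k-p_k\le d_k\le\hat p_k^2/p_k-\hat p_k.$$

The left side sums to 0, so $|\hat H-\bar H|=\sum_kd_k$. The right side has mean $\operatorname{Var}(\hat p_k)/p_k\le1/n$. Since $\hat p_k\le1$, we also have $d_k\le\hat p_k\log(1/p_k)$, which has mean $h(p_k)$. Hence $\mathbb Ed_k\le\min\{h(p_k),1/n\}$. Sum over $k$; expectation and summation commute because $d_k+p_k\ge0$. ∎

*Proof of Theorem 1.* Let $u_k:=\min\{p_k,1/n\}$, so that $1\le\log n\le\log(1/u_k)$. The union bound gives $\mathbb P(k\in S)\le\min\{np_k,1\}=nu_k$, and so $\mathbb E\hat m\le n\sum_ku_k$. By Lemma 1,

$$\mathbb E|\tilde H-\hat H|\le4\sum_ku_k\log n\le4\sum_kh(u_k).$$

Each $h(u_k)$ equals either $h(p_k)$ or $(\log n)/n\ge1/n$, so Lemma 2 gives $\mathbb E|\hat H-\bar H|\le\sum_kh(u_k)$. Also $\mathbb E|\bar H-H|\le(\operatorname{Var}\bar H)^{1/2}\le\sqrt{V/n}$. Adding the three bounds,

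$$\mathbb E|\tilde H-H|\le5\sum_kh(u_k)+\sqrt{V/n}. \tag{5}$$

The function $g(x):=x\,[1+(\log x)^2]$ is increasing, since $g'(x)=(1+\log x)^2$. Therefore

$$(\log n)\sum_kh(u_k)\le\sum_ku_k(\log u_k)^2\le\sum_kg(u_k)\le\sum_kg(p_k)=1+V. \tag{6}$$

Together, (5) and (6) prove (3). Markov's inequality then gives $\tilde H=H+O_P(1/\log n)$. ∎

*Proof of the Corollary.* As $n\to\infty$, each $g(u_k)$ tends to 0 and is bounded by the summable sequence $g(p_k)$. By dominated convergence, $\sum_kg(u_k)\to0$ in (6), and (5) gives the claim. ∎
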